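# The Price of Energy-Based Safeguarding in Dual-Inertial Bregman Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen recently introduced two energy-based safeguards for dual-inertial Bregman methods, S-DI and DI-FS, and proved an $O(T^{-1})$ objective gap for both after $T$ proximal calls. We study how far this bound can be improved when the minimizer is interior and the conjugate kernel is $C^3$ with positive definite Hessian. For every such nonquadratic kernel, the worst-case rate of DI-FS is exactly $T^{-1}$. For the same kernels, the optimal worst-case rate of restart safeguards that may violate the energy test by a total amount $\delta\in[0,1]$ is $\Theta\big(T^{-2}(\delta+1/T)^{-1/2}\big)$. S-DI itself improves to $O(T^{-7/6})$, but it does not attain the optimal order $T^{-3/2}$ for $\delta=0$ uniformly in the dimension: on a well-conditioned entropy example in dimension $O(T^{1/3})$, its gap is $\Omega(T^{-4/3})$. The new upper bounds cover composite objectives under a strict stepsize bound. The lower bounds use exact proximal steps on polyhedral objectives that depend on $T$.

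## 1 Introduction

We consider the worst-case behavior of safeguarded acceleration for the convex problem
$$\min_{x\in\operatorname{dom}\omega}F(x),$$
where $\omega$ is a Legendre kernel with conjugate $H=\omega^*$ and Bregman divergence $D_\omega$.

The dual-inertial (DI) scheme of Chen [1] applies Nesterov's interpolation to the dual points $\nabla\omega(x)$ and $\nabla\omega(z)$. The usual energy $A(F(x)-F(x^*))+D_\omega(x^*,z)$ may then increase. Chen derives a computable *margin* $\mathcal M$ whose nonnegativity excludes an increase, and builds two methods on the test $\mathcal M\ge0$. After a failed test, S-DI restarts from $z$, whereas DI-FS keeps its weights and takes smaller substeps.

Both methods have an $O(T^{-1})$ gap after $T$ calls. This becomes $O(T^{-2})$ if S-DI restarts a bounded number of times, or if the fallback cost of DI-FS is linear in its outer iterations. The safeguards confine the iterates to a Bregman sublevel set, which is compact when the minimizer is interior. One might therefore expect a uniform accelerated rate for smooth kernels. We show that this holds only for quadratic kernels, and we quantify the loss.

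### 1.1 Background and Related Work

Relative smoothness gives an $O(T^{-1})$ rate for Bregman gradient methods [2, 3]. Dragomir et al. [4] prove a matching oracle lower bound with an adversarial kernel. Aguirre and Ostrovskii [5] give an $\Omega(T^{-1})$ bound for the entropy on a simplex of dimension $\Omega(T^2)$. These constructions do not keep the kernel uniformly well conditioned near the iterates. When the local geometry is suitably controlled, methods based on primal interpolation attain $O(T^{-2})$; see Hanzely et al. [6], Yamashita et al. [7], and Scieur [8]. Our lower bounds concern this favorable regime. They are limits of the safeguards, not of the oracle.

The closest work is [1], whose energy identities we use throughout. Testing an accumulated Lyapunov perturbation is an idea of Xu and Chen [9], and tolerances in acceptance tests appear in Nesterov's universal methods [10]. Our algorithm combines both ideas with adaptive restart [11]. Bounding the decrease over an epoch by its displacement is also used by Li and Lin [12] for nonconvex Euclidean problems. Our last example is built by modifications that leave earlier calls unchanged, as in resisting-oracle arguments [13].

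### 1.2 Contributions and Organization

Table 1 lists the results. In every row, $H$ is $C^3$ with positive definite Hessian and the minimizer is interior.

**Table 1.** Worst-case gap after $T$ proximal calls, with stepsize $\lambda$ and relative smoothness constant $L$.

| Method | Further conditions | Bound | Ref. |
|---|---|---|---|
| DI-FS | any nonquadratic kernel | $\Omega(T^{-1})$, matching [1] | Thm. 3.1 |
| Any restart safeguard with budget $\delta\in[0,1]$ | any nonquadratic kernel | $\Omega(T^{-2}(\delta+1/T)^{-1/2})$ | Thm. 4.1 |
| Algorithm 1 with budget $\delta\in[0,1]$ | $\lambda L<1$ | $O(T^{-2}(\delta+1/T)^{-1/2})$ | Thm. 4.2 |
| S-DI | $\lambda L<1$ | $O(T^{-7/6})$ | Thm. 5.1 |
| S-DI | entropy, dimension $O(T^{1/3})$ | $\Omega(T^{-4/3})$ | Thm. 5.2 |

1. We show that the $O(T^{-1})$ rate and the quadratic call count of DI-FS in [1, Theorem 6.2] are sharp in order for every nonquadratic kernel in this class.
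2. We determine the optimal rate of restart safeguards as a function of their energy budget. The lower bound permits adaptive restarts, weight reductions and smaller stepsizes, chosen with full knowledge of $F$. The matching algorithm needs no kernel constants.
3. We improve the exponent of S-DI from $1$ to $7/6$, with no growth assumption and no explicit dependence on the dimension. No bound of this form can have an exponent above $4/3$. The exact exponent between these values remains open.

Section 2 collects the tools. Sections 3, 4 and 5 treat DI-FS, general restart safeguards and S-DI, and Section 6 concludes. The appendices contain a local estimate and the entropy construction.

## 2 Preliminaries

### 2.1 Assumptions and Dual-Inertial Trials

Write $C=\operatorname{int}(\operatorname{dom}\omega)$. Norms are Euclidean. The following assumptions hold throughout.

**Assumption 1.** The kernel $\omega$ is proper, closed, Legendre and supercoercive. Its conjugate $H$ is $C^3$ on $\mathbb R^n$, and $\nabla^2H\succ0$.

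**Assumption 2.** The objective $F=f+h$ is closed and convex, $h$ is proper, closed and convex, and $f$ is differentiable on $C$. Both $f$ and $L\omega-f$ are convex on $C$, and $\lambda L<1$. There is a minimizer $x^*\in C\cap\operatorname{dom}F$.

Recall that $\nabla H=(\nabla\omega)^{-1}$ and $D_\omega(x,y)=D_H(\nabla\omega(y),\nabla\omega(x))$ for $x,y\in C$. Replacing $F$ by $\lambda F$, we take $\lambda=1$ and $L<1$. The initial point is $x^0\in C$, and
$$\phi(x)=F(x)-F(x^*),\qquad D_0=D_\omega(x^*,x^0).$$

A *state* is a triple $(x,z,A)$ with $x,z\in C$ and $A\ge0$. Its dual points are $u=\nabla\omega(x)$ and $s=\nabla\omega(z)$. A *trial* with stepsize $\tau\in(0,1]$ takes the positive root $a$ of $a^2=\tau(A+a)$ and computes
$$A^+=A+a,\qquad \theta=a/A^+,\qquad v=(1-\theta)u+\theta s,\qquad w=\nabla H(v),$$
$$x^+=\arg\min_y\{\langle\nabla f(w),y\rangle+h(y)+\tau^{-1}D_\omega(y,w)\},\qquad g=\frac{v-u^+}{\tau},\qquad s^+=s-ag.$$
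Here $u^+=\nabla\omega(x^+)$ and $z^+=\nabla H(s^+)$. A trial costs one call, and $x^+$ is its *output*. With $d=s^+-u$, we have $u^+=u+\theta d$. The margin and its convexity remainder are
$$\mathcal M=D_\omega(z^+,z)+A[F(x)-F(x^+)]+a[\langle g,z^+-x^+\rangle-D_f(x^+,w)],$$
$$U=A[F(x)-F(x^+)-\langle g,x-x^+\rangle+D_f(x^+,w)].$$
Terms with the factor $A$ are zero when $A=0$. Except in Section 4.1, $\tau=1$.

An *epoch* is a sequence of consecutive trials $j=1,2,\dots$ from a state $(z_0,z_0,0)$. Its first trial is a plain Bregman step. With $a_0=0$,
$$A_j=a_j^2,\qquad \theta_j=1/a_j,\qquad \tfrac12\le a_j-a_{j-1}\le1,\qquad A_ju_j=\sum_{i=1}^ja_is_i.\tag{1}$$
In particular, $j/2\le a_j\le j$. An epoch is *completed* if it has ended in a rejection.

### 2.2 Energy and Margin Estimates

For an epoch, put $J_j=R_j(s_j)-R_j(s_{j-1})$, where
$$R_j(s)=D_H(s,u_{j-1})-a_j^2D_H\big(u_{j-1}+(s-u_{j-1})/a_j,\;u_{j-1}\big).$$

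**Lemma 2.1** (Chen [1]). *In an epoch, $U_j\ge0$, and for every $y\in C\cap\operatorname{dom}F$,*
$$A_j(F(x_j)-F(y))+D_\omega(y,z_j)+\sum_{i\le j}\mathcal M_i\le D_\omega(y,z_0),\tag{2}$$
$$F(y)\ge F(x_{j-1})-U_j/A_{j-1}+\langle g_j,y-x_{j-1}\rangle\qquad(j\ge2),\tag{3}$$
$$\mathcal M_j\ge(1-L)a_j^2D_H(v_j,u_j)+U_j-J_j.\tag{4}$$
*If $\|\nabla^3H\|\le M_3$ on the segments $[u_{i-1},s_i]$ for $i\le j$, then*
$$\sum_{i\le j}J_i\le M_3\Big(\|d_j\|^3+\sum_{i<j}\|d_i\|^3/a_i\Big).\tag{5}$$

*Proof.* Inequality (4) follows from [1, Remark 2], and is immediate for $j=1$, where $J_1=0$. Inequality (5) follows from the same remark and the two drift estimates in the proof of [1, Theorem 4.5].

Since we need comparators other than $x^*$, we recall the rest. Convexity and optimality of $x^+$ give
$$F(y)\ge F(x^+)-D_f(x^+,w)+\langle g,y-x^+\rangle.$$
This proves $U\ge0$ and (3). Multiply it by $a$ and use
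$$D_\omega(y,z^+)-D_\omega(y,z)=a\langle g,y-z^+\rangle-D_\omega(z^+,z).$$
Summing over the trials gives (2). ∎

For a quadratic kernel, $J_j=0$. Every trial then passes the test, and both safeguards have gap at most $4D_0/T^2$. The next formula shows how a third derivative causes rejections.

**Lemma 2.2** (Scalar form of the margin). *Let $f=0$. Suppose the dual points of a trial lie in an affine subspace with coordinates in which $H=\sum_ik_i(t_i)$. In these coordinates,*
$$\mathcal M=U+\frac12\sum_i\Big[k_i''(\zeta_i)(ag_i)^2+k_i'''(\zeta_i')(1-\theta)\,ag_i\,d_i^2\Big],\tag{6}$$
*where $\zeta_i,\zeta_i'$ lie in the convex hull of $u_i,s_i,s_i^+$.*

*Proof.* By the definitions,
$$\mathcal M=U+D_H(s,s^+)+A^+\langle g,(1-\theta)\nabla H(u)+\theta\nabla H(s^+)-\nabla H(u+\theta d)\rangle.$$
Apply Taylor's formula to $k_i$ and the linear interpolation error formula to $k_i'$, and use $A^+\theta=a$. ∎

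For the upper bounds, let $\mathcal S=\{s:D_H(s,\nabla\omega(x^*))\le D_0+1\}$. This set is convex, and it is compact by [1, Lemma 2.2]. Let $\Omega$ be its closed $1$-neighborhood, and fix positive constants with
$$\mu I\preceq\nabla^2H\preceq\Lambda I,\qquad\|\nabla^3H\|\le M_3\qquad\text{on }\Omega.$$
In the upper bounds, $c$ and $K$ denote positive constants that depend only on $\mu,\Lambda,M_3,L$ and an upper bound for $D_0$. For example, $\|\nabla H(s)-x^*\|\le K$ on $\mathcal S$. Set $\kappa=(1-L)\mu/4$.

**Lemma 2.3** (Trials with small margin). *There is $r_0>0$, depending only on the same quantities, with the following property. In an epoch, let $j\ge2$, $s_0,\dots,s_{j-1}\in\mathcal S$, and $r:=\max_{i<j}\|s_i-s_0\|\le r_0$. Then $s_j\in\Omega$ and $\|d_j\|\le Kr$. If also $\mathcal M_j<\kappa\|s_j-s_{j-1}\|^2$, then*
$$j\|g_j\|\le Kr^2,\qquad\phi(x_{j-1})\le K\|g_j\|,\tag{7}$$
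$$F(x_{j-1})-F(y)\le\|g_j\|\,(Kr+\|y-x_{j-1}\|)\qquad(y\in C\cap\operatorname{dom}F).\tag{8}$$

See Appendix A for the proof.

### 2.3 Reduction to a Dual Line

Suppose that $\omega$ is not quadratic. By polarization and oddness, $\nabla^3H(u^\circ)[e,e,e]>0$ for some $u^\circ,e\in\mathbb R^n$. Put $k(t)=H(u^\circ+te)$, and choose $\rho\in(0,1]$ and $\beta,\Lambda_0>0$ such that
$$k'''\ge\beta,\qquad 0<k''\le\Lambda_0\qquad\text{on }[-3\rho,3\rho].$$
For $t^*\in\mathbb R$ and $\gamma_\pm>0$, take $f=0$ and
$$F(x)=\max\big\{\gamma_+(\langle e,x\rangle-k'(t^*)),\ \gamma_-(k'(t^*)-\langle e,x\rangle)\big\}.\tag{9}$$
Let $x^0=\nabla H(u^\circ)$. The point $x^*=\nabla H(u^\circ+t^*e)$ is an interior minimizer.

Since $k'$ is strictly increasing, $\partial F(\nabla H(u^\circ+te))=\partial\psi(t)\,e$, where
$$\psi(t)=\max\{\gamma_+(t-t^*),\gamma_-(t^*-t)\}.$$
A Bregman proximal step from the line $u^\circ+\mathbb Re$ therefore stays on it and is the Euclidean proximal step for $\psi$. We identify dual points on this line with their coordinate $t$. Formula (6) applies with a single summand.

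## 3 Sharpness of the Non-Restarting Safeguard

In our notation, DI-FS [1, Algorithm 3] begins with a plain step. Outer step $j\ge2$ makes a trial with weight $A_{j-1}$ and accepts it if $\mathcal M\ge0$. Otherwise it makes substep trials with weight $b(b-1)$, for which $a=b$. Initially $b=\max\{1,a_j/2\}$, and each negative margin replaces $b$ by $\max\{1,b/2\}$. An accepted substep replaces $z$ by $z^+$, and replaces $x$ by $x^+$ only if $F(x^+)<F(x)$. The outer step ends when the accepted values of $b$ sum to at least $a_j$.

**Theorem 3.1** (Exact order of DI-FS). *Let $\omega$ be nonquadratic. There are $x^0,x^*\in C$ and $c>0$ with the following property. For each $T\ge3$, some objective of the form (9) is minimized at $x^*$, and all outputs of the first $T$ calls of DI-FS have gap at least $c/T$. These calls complete at most $4\sqrt T$ outer steps.*

*Proof.* Take $t^*=-2.1\rho$, $\gamma_+=\rho$ and $\gamma_-=\sigma:=c_0/T$, where $c_0\le\rho/100$ is a small constant.

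The first two calls have $g=\rho$, and their margins are positive by (6). They give
$$u_2=-2\rho,\qquad s_2=-A_2\rho\in(-2.62\rho,-2.61\rho),\qquad v_3\in(-2.29\rho,-2.28\rho).$$
The third trial has $g=-\sigma$ and $u_3=v_3+\sigma\in(-2.3\rho,-2.2\rho)$. It crosses the kink, so
$$U_3=A_2(\rho+\sigma)\big(k'(-2\rho)-k'(t^*)\big).$$
This is bounded below independently of $\sigma$, whereas the negative term in (6) is $O(\sigma)$. The trial is therefore accepted if $c_0$ is small.

We claim that until call $T$ the main point stays at $u_3$, and each call increases $s$ by at most $2\sigma$. Suppose this has held so far. Then $s\in[s_2,s_2+3T\sigma]$. The next trial has $a\le T$, and with $g=-\sigma$ it gives $s^+\le-2.5\rho$ and $u^+<u_3<t^*$. Hence $g=-\sigma$ is the correct subgradient, $U=0$, and $F(x^+)>F(x)$. Since $|d|\ge\rho/5$, formula (6) gives
$$\mathcal M\le\frac{a\sigma}{2}\Big(\Lambda_0c_0-\frac{\beta\rho^2}{25}\Big(1-\frac1a\Big)\Big).$$
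If $c_0<\beta\rho^2/(50\Lambda_0)$, this is negative whenever $a\ge2$. All further outer trials are thus rejected. Accepted substeps have $a<2$ and do not replace $x$, which proves the claim.

Every output from the third call on has gap at least $\sigma(k'(t^*)-k'(-2.2\rho))$. The first two gaps are positive constants. Finally, outer step $j\ge4$ needs at least $a_j/2$ substeps. Completing $N$ outer steps therefore requires $N^2/4\le A_N\le A_3+2T\le4T$. ∎

## 4 Optimal Restart Safeguards with an Energy Budget

### 4.1 A Lower Bound for Every Nonquadratic Kernel

A *restart safeguard with budget $\delta\ge0$* starts from $(x^0,x^0,0)$ and obeys the following rules.

- Before a call, it may lower $A$ to any value in $[0,A]$. It may also restart at $(p,p,0)$, where $\nabla\omega(p)$ is any convex combination of the dual points of its states so far.
- It makes a trial with any $\tau\in(0,1]$, and either accepts the new state or discards it.
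- The sum of the margins of all accepted trials never falls below $-\delta$.
- It returns a point whose dual lies in the convex hull of the initial and computed dual points.

All choices may depend arbitrarily on $F$ and $T$. For $\delta=0$, the class contains S-DI and methods that test only the cumulative margin. It excludes DI-FS, which raises the weight after a fallback.

**Theorem 4.1** (Budget lower bound). *Let $\omega$ be nonquadratic. There are $x^0,x^*\in C$ and $c>0$ with the following property. For each $T\ge1$ and $\delta\in[0,1]$, some objective of the form (9) is minimized at $x^*$, and every restart safeguard with budget $\delta$ and at most $T$ calls returns a point $\widehat x$ with*
$$\phi(\widehat x)\ge\frac{c}{T^2\sqrt{\delta+1/T}}.$$

*Proof.* Take $t^*=2\rho$ and
$$\gamma_\pm=\gamma:=c_0T^{-2}(\delta+1/T)^{-1/2}\le c_0T^{-3/2},\qquad c_0\le\rho/2.$$
Every trial satisfies $a\le\sqrt{A^+}\le\sqrt A+1$, so $a\le T$. As long as the states lie in $[0,\rho]$, the next trial lies in $[0,3\rho/2]$ and has $g=-\gamma$ and $U=0$. We show that no accepted trial leaves $[0,\rho]$. This gives $\phi(\widehat x)\ge\gamma(k'(2\rho)-k'(3\rho/2))$, as required.

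Up to and including the first exit, the states satisfy
$$s-u\ge\tfrac\gamma2\,[A-\sqrt A]_+.$$
Indeed, this property survives restarts and weight reductions. For a trial, $a^2+A^{3/2}\le(A^+)^{3/2}$, and hence
$$s^+-u^+=\frac A{A^+}(s-u+a\gamma)\ge\gamma\,\frac{(A^+)^2-a^2-A^{3/2}}{2A^+}\ge\frac\gamma2\big(A^+-\sqrt{A^+}\big).$$
The first equality also gives $s^+-u^+\ge0$.

If $a\ge2$, it follows that $(1-\theta)d^2\ge(s^+-u^+)^2\ge\gamma^2a^4/16$. By (6),
$$\mathcal M\le\frac{\Lambda_0}2\gamma^2a^2-\frac\beta{32}\gamma^3a^5\,\mathbf 1_{\{a\ge2\}}\le K_0\gamma^{4/3}-\frac\beta{64}\gamma^3a^5,$$
where $K_0$ depends only on $\beta$ and $\Lambda_0$. For $a\ge2$, the last inequality follows by maximizing over the variable $\gamma^{1/3}a$. For $a<2$, it follows from $\gamma\le1$.

Suppose there is an exit, and sum over the accepted trials up to the first one. Restarts cannot raise the largest dual value reached, so $\gamma\sum a>\rho$. Hölder's inequality gives $\sum a^5\ge\rho^5\gamma^{-5}T^{-4}$. Consequently,
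$$-\delta\le\sum\mathcal M\le\frac{K_0}T-\frac{\beta\rho^5}{64c_0^2}\Big(\delta+\frac1T\Big).$$
This is impossible when $c_0$ is small enough. ∎

**Remark 1.** The safeguards themselves cause the slowdown in Theorems 3.1 and 4.1. For unrestarted DI, apply (2) to $\psi$ with the kernel $t^2/2$. It gives $\psi(u_T)\le2(t^*)^2/T^2$ and $|u_T-t^*|\le|t^*|$. Thus $\phi(x_T)=O(T^{-2})$ uniformly over both families.

### 4.2 A Matching Algorithm

**Algorithm 1** (Budgeted restart from the best point).

*Input:* $x^0\in C$, $T\ge1$ and $\delta\in[0,1]$. Set $\eta=\delta/T$.

1. Start an epoch at $x^0$.
2. Accept trial $j$ of the current epoch if $\mathcal M_1+\dots+\mathcal M_j\ge-j\eta$.
3. Otherwise discard it, and start a new epoch at the accepted output with the smallest objective value so far.
4. After $T$ calls, return the best accepted output $\widehat x_T$.

By (4), the first trial of each epoch is accepted. The algorithm is a restart safeguard with budget $\delta$.

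**Theorem 4.2** (Budget upper bound). *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\phi(\widehat x_T)\le\frac K{T^2\sqrt{\delta+1/T}}.$$

*Proof.* We may assume that $\varepsilon_T:=\phi(\widehat x_T)>0$. By (2), $D_\omega(x^*,z_j)\le D_\omega(x^*,z_0)+j\eta$ at accepted states. The same bound holds for $x_j$, by (1) and convexity of $D_H(\cdot,\nabla\omega(x^*))$. Induction over the epochs shows that all accepted dual points lie in $\mathcal S$ and that
$$A_j\phi(x_j)\le D_0+1.\tag{10}$$

Consider a completed epoch other than the first. Let $p$ be its starting point, $\ell$ its number of accepted trials, and $\varepsilon$ the best gap at its end. Put
$$\Delta=\phi(p)-\varepsilon\ge0,\qquad X=A_\ell\Delta+\ell\eta.$$
We claim that
$$X\ge c\max\{\ell^4\varepsilon^2,\ \ell\varepsilon,\ (\ell\eta)^{2/3}\}.\tag{11}$$

For the first term, conjugacy gives
$$D_\omega(y,p)=\sup_\xi\{\langle y-p,\xi\rangle-D_H(s_0+\xi,s_0)\}.$$
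Moreover, $D_H(s_0+\xi,s_0)\ge\frac\mu2\min\{\|\xi\|^2,\|\xi\|\}$. Hence $D_\omega(y,p)\le\|y-p\|^2/(2\mu)$ whenever $\|y-p\|\le\mu/2$.

Take $y=p+t(x^*-p)$ with $t=c_1A_\ell\varepsilon$. By (10), a small $c_1$ ensures $t\le1$ and $\|y-p\|\le\mu/2$. Since $F(x_\ell)-F(y)\ge t\varepsilon-\Delta$, inequality (2) yields
$$X\ge tA_\ell\varepsilon-Kt^2\ge c\ell^4\varepsilon^2$$
for small enough $c_1$.

For the other two terms, take $y=p$ in (2). For $i\le\ell$,
$$\tfrac\mu2\|s_i-s_0\|^2\le A_i\Delta+i\eta\le4iX/\ell.$$
Thus $\|d_i\|^2\le KiX/\ell$. If $X$ is below a small constant, Lemma 2.3 applies to trial $\ell+1$ with $r^2\le KX$. This trial was rejected, so $\mathcal M_{\ell+1}<0$, and (7) gives $\ell\varepsilon\le KX$. Also, by (4) and (5),
$$\ell\eta<-\sum_{i\le\ell+1}\mathcal M_i\le KX^{3/2}\Big(1+\sum_{i\le\ell}\frac1i\Big(\frac i\ell\Big)^{3/2}\Big)\le KX^{3/2}.$$
If $X$ exceeds that constant, both bounds hold because $\ell\varepsilon\le K$ and $\ell\eta\le1$. This proves (11).

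By (11), there is $c_2>0$ such that $\ell\eta\le c_2$ implies $\ell\eta\le X/2$. If some epoch has $\ell\eta>c_2$, then $\ell>c_2T$, and (10) proves the theorem. Otherwise $A_\ell\Delta\ge X/2$ in all the epochs considered, so
$$\Delta\ge c\max\{\ell^2\varepsilon^2,\ \varepsilon/\ell,\ \eta^{2/3}\ell^{-4/3}\}.$$
Take the geometric mean of the first two terms with weights $2/3,1/3$, and of the first and third with weights $7/10,3/10$. We obtain
$$\Delta\ge c\,\ell\max\{\varepsilon^{5/3},\ \eta^{1/5}\varepsilon^{7/5}\}.\tag{12}$$

For $E=2^i\varepsilon_T$, $i\ge0$, consider the consecutive completed epochs whose final best gap lies in $[E,2E)$. The first of them has $\ell\le KE^{-1/2}$ by (10). The others satisfy $\sum\Delta\le E$, so (12) bounds their total length by $K\min\{E^{-2/3},\eta^{-1/5}E^{-2/5}\}$. The second entry is read as $+\infty$ if $\eta=0$.

An unfinished epoch has length at most $K\varepsilon_T^{-1/2}$, and rejections at most double the number of calls. Summing over $i$ gives
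$$T\le K\varepsilon_T^{-1/2}+K\min\{\varepsilon_T^{-2/3},\ \eta^{-1/5}\varepsilon_T^{-2/5}\}.$$
Therefore $\varepsilon_T\le KT^{-2}$ or $\varepsilon_T\le K\min\{T^{-3/2},\delta^{-1/2}T^{-2}\}$. Either inequality proves the theorem. ∎

For a nonquadratic kernel, exact enforcement of the energy test thus costs restart safeguards a factor of order $\sqrt T$. Any fixed positive budget removes this factor.

## 5 Rates of the Original Restart Safeguard

S-DI [1, Algorithm 2] accepts a trial exactly when $\mathcal M\ge0$. After a rejection, it starts a new epoch at the last accepted auxiliary point $z$. It returns the best accepted output $\widehat x_T$.

### 5.1 An Improved Upper Bound

An epoch can end with little dissipation only if it contains an almost stationary point. Using that point as a comparator limits the dissipation of the following epochs.

**Theorem 5.1** (Improved rate of S-DI). *Under Assumptions 1 and 2, S-DI satisfies $\phi(\widehat x_T)\le KT^{-7/6}$ for every $T\ge1$.*

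*Proof.* Let $\varepsilon=\phi(\widehat x_T)$. Since $\varepsilon\le2D_0/T$ by [1, Theorem 5.3], it suffices to consider $0<\varepsilon\le1$. Let epoch $e$ have $\ell_e$ accepted trials, whose margins sum to $q_e\ge0$. By (2), all accepted dual points lie in $\mathcal S$, and
$$\sum_e(A_{\ell_e}\varepsilon+q_e)\le D_0.\tag{13}$$
Set $\ell_*=\varepsilon^{-1/7}$. Epochs with $\ell_e>\ell_*$ use at most $K/(\ell_*\varepsilon)$ calls in total. An unfinished epoch uses at most $K\varepsilon^{-1/2}$. It remains to count the completed epochs with $\ell_e\le\ell_*$.

In such an epoch, let $j$ be the first index with $\mathcal M_j<\kappa\|s_j-s_{j-1}\|^2$. The rejected trial has this property, and the first trial does not, by (4). Hence $2\le j\le\ell_e+1$. By Cauchy–Schwarz,
$$r^2:=\max_{i<j}\|s_i-s_0\|^2\le(j-1)q_e/\kappa.$$
By (13), at most $K\ell_*$ of these epochs have $r>r_0$. Call the others *tame*. For a tame epoch, (7) gives
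$$c\varepsilon\le\|g_j\|\le Kq_e.\tag{14}$$

Fix a tame epoch $e$ with $q_e\le\gamma$. Put $P=\ell_*\gamma$ and $W=\sqrt{\ell_*/\gamma}$. Consider consecutive epochs beginning with $e$ whose final weights sum to at most $W$. We claim that their accepted margins sum to at most $KP$.

Let $y=x_{j-1}$ be the point just found in epoch $e$. Let $R$ be the largest distance from $\nabla\omega(y)$ to a starting or accepted dual auxiliary point of these epochs. By (1), (8) and (14), each accepted output $x$ in them satisfies
$$F(y)-F(x)\le K\gamma(\sqrt P+R).$$
At the start of epoch $e$, $D_\omega(y,z_0)\le Kr^2\le KP$. Chain (2) from there to any accepted state of these epochs. Since $W\gamma=\sqrt P$,
$$D_\omega(y,z)+\sum\mathcal M\le KP+K\sqrt P\,R.$$
Maximizing over the states gives $\mu R^2/2\le KP+K\sqrt P\,R$. Thus $R\le K\sqrt P$, and the claim follows.

For $\gamma$ an integer power of two, let $n_\gamma$ count the tame epochs with $\gamma/2<q_e\le\gamma$. By (13), $n_\gamma\le2D_0/\gamma$. By (14), $n_\gamma=0$ unless $\gamma\ge c\varepsilon$.

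Cover the counted epochs by disjoint blocks of consecutive epochs. Each block begins at the first counted epoch not yet covered, and ends when its total weight first exceeds $W$ or the run ends. By (13), there are at most $1+D_0/(\varepsilon W)$ blocks. Applying the claim to a block without its last epoch shows that it contains at most $K\ell_*$ counted epochs. Since $\ell_*\varepsilon\le1$ and $\gamma\ge c\varepsilon$,
$$n_\gamma\le K\min\{1/\gamma,\ \sqrt{\ell_*\gamma}/\varepsilon\}.$$
Summing the two geometric series gives $\sum_\gamma n_\gamma\le K\ell_*^{1/3}\varepsilon^{-2/3}$. Altogether,
$$T\le K\Big(\frac1{\ell_*\varepsilon}+\varepsilon^{-1/2}+\ell_*^2+\ell_*^{4/3}\varepsilon^{-2/3}\Big)\le K\varepsilon^{-6/7}.\qquad∎$$

### 5.2 Sustained Oscillations under the Entropy Kernel

Theorem 4.1 gives an $\Omega(T^{-3/2})$ lower bound for S-DI. Restarting at $z$ causes a further loss. Under a constant gradient, $z$ travels about twice as far as $x$, so a restart reflects the state across a narrow valley. Each crossing triggers another rejection, and the objective can renew the oscillation whenever it has decayed.

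**Theorem 5.2** (Suboptimality of S-DI). *Let $\omega(x)=\sum_i(x_i\log x_i-x_i)$, $f=0$ and $x^0=\mathbf 1$. There is an absolute constant $c>0$ with the following property. For every sufficiently large $T$, there is an extended-valued polyhedral convex $F$ in dimension $n=O(T^{1/3})$, with a minimizer $x^*\in[1,1.01]^n$ and $D_0\le1$, on which S-DI satisfies*
$$\phi(\widehat x_T)\ge cT^{-4/3}.$$
*All points computed in the first $T$ calls lie in $[0.99,1.01]^n$.*

The construction is in Appendix B. For these instances $\Omega\subset[-4,4]^n$, so the constants in Theorems 4.2 and 5.1 are absolute. In particular, Algorithm 1 with $\delta=0$ has gap $O(T^{-3/2})$ on the same instances.

## 6 Conclusion

For smooth nondegenerate kernels and interior minimizers, the two safeguards of [1] have a uniform $O(T^{-2})$ rate only when the kernel is quadratic. Otherwise the $O(T^{-1})$ bound for DI-FS is sharp, and the optimal rate of restart safeguards with budget $\delta\in[0,1]$ is of order $T^{-2}(\delta+1/T)^{-1/2}$. For S-DI, we have located the dimension-independent exponent in $[7/6,4/3]$ but have not determined it. Our upper bounds do not cover boundary minimizers or the limiting stepsize $\lambda L=1$.

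## Appendix A Proof of Lemma 2.3

Let $\Phi(v)$ be the dual output of a proximal call with dual center $v$. This map is continuous by [1, Lemma 2.3]. With $\chi(v)=\nabla(\omega-f)(\nabla H(v))$, optimality reads
$$\chi(v)-\Phi(v)\in\partial h(\nabla H(\Phi(v))).$$
Both $f$ and $\omega-f$ are convex, and $\nabla^2\omega\preceq\mu^{-1}I$ near $\nabla H(\mathcal S)$. Hence $\nabla(\omega-f)$ is locally $\mu^{-1}$-Lipschitz there, and $\chi$ is $(\Lambda/\mu)$-Lipschitz on $\mathcal S$. Monotonicity of $\partial h$ now gives
$$\|\Phi(v)-\Phi(v')\|\le(\Lambda/\mu)^2\|v-v'\|\tag{15}$$
whenever $v,v'\in\mathcal S$ and $\Phi(v),\Phi(v')\in\Omega$.

The points $u_{j-1},v_{j-1},v_j$ are convex combinations of $s_0,\dots,s_{j-1}$, and
$$\|v_j-v_{j-1}\|\le\frac{\|s_{j-1}-u_{j-1}\|}{a_j}+\|g_{j-1}\|\le\frac{2r}{a_j}+\frac{2r}{a_{j-1}}\le\frac{6r}{a_j}.$$
Choose $r_0$ with $6(\Lambda/\mu)^2r_0<1$. By continuity and (15), the image of $[v_{j-1},v_j]$ under $\Phi$ cannot reach distance $1$ from $u_{j-1}$. Therefore
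$$\|d_j\|=a_j\|u_j-u_{j-1}\|\le6(\Lambda/\mu)^2r<1,$$
and $s_j=u_{j-1}+d_j\in\Omega$.

In the Taylor expansion of $\nabla R_j$ at $u_{j-1}$, the linear terms cancel. Thus $\|\nabla R_j(s)\|\le M_3\|s-u_{j-1}\|^2$ on $\Omega$, and $|J_j|\le Kr^2a_j\|g_j\|$. If $\mathcal M_j<\kappa\|a_jg_j\|^2$, then (4) yields
$$\kappa a_j^2\|g_j\|^2+U_j<Kr^2a_j\|g_j\|.$$
This proves the first inequality in (7). Since $a_j\le2A_{j-1}$ and $r\le1$, it also gives $U_j/A_{j-1}\le Kr\|g_j\|$. Now (3) gives (8), and taking $y=x^*$ completes (7). ∎

## Appendix B Proof of Theorem 5.2

### B.1 Parameters and Scalar Dynamics

Let $m$ be the least integer with $T\le10^{-5}(10^{-9}m)^3$, and let $n=m+1$. All estimates below hold for sufficiently large $m$. Set
$$\ell=10^{-9}m,\qquad N=m^{3/2},\qquad\nu=N^{-3},\qquad\varepsilon=\sqrt m\,\nu=m^{-4},\qquad\rho=m^{-1/2},$$
$$r=10^{-3}/N,\qquad\gamma=r/\ell^2,\qquad\iota=3r/\ell,\qquad\sigma=\varepsilon/2.$$
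Note that $\sigma=o(\gamma)$, $\gamma=o(\iota)$ and $\iota=o(r)$.

Write primal points as $(\xi,\xi_1,\dots,\xi_m)=(e^y,e^{t_1},\dots,e^{t_m})$. Let $V$ be convex and piecewise affine, with $V(1)=0$, breakpoints $e^{-3\iota}$ and $1$, and successive slopes $-\gamma,-\sigma,\gamma$. We begin with the objective
$$V(\xi)+\nu\sum_{i=1}^m[e^\rho-\xi_i]_+.\tag{16}$$
The coordinate $y$ follows the Euclidean DI recursion for the function $\psi$ that has the same slopes as $V$ and breakpoints $-3\iota$ and $0$. Call $I=[-3\iota,0]$ the *bottom*.

We also use this recursion with the slope magnitude on the starting side reduced from $\gamma$ to $G\in[\gamma/3,\gamma]$. In every case $0$ is a minimizer. For an epoch starting at $y_0$, inequalities (2) and (4) with the kernel $y^2/2$ give
$$s_j^2+\sum_{i\le j}(a_ig_i)^2\le y_0^2,\qquad |u_j|\le|y_0|,\qquad|d_j|\le2|y_0|.\tag{17}$$

If a coordinate has $g_1=\dots=g_j=-G$ for some $G>0$, then (1) gives
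$$s_j-s_0=GA_j,\qquad u_j-s_0=GB_j,\qquad\frac{A_j}2\le B_j\le\frac{A_j+a_j}2,\qquad\frac{GA_j}2\le d_j\le GA_j.\tag{18}$$
Here $B_j=A_j^{-1}\sum_{i\le j}a_iA_i=A_j/2+(2A_j)^{-1}\sum_{i\le j}a_i^2$.

**Lemma B.1** (Reflection). *Let the scalar recursion start at $y_0$ with $r/4\le|y_0|\le r$, and let the slope magnitude on that side be $G\in[\gamma/3,\gamma]$. There is an index $J$ with $\ell/3\le a_J<a_{J+1}\le3\ell$ such that:*

1. *for $j<J$, $g_j=G\operatorname{sign}(y_0)$;*
2. *$u_J\in I$, $u_{J+1}\in\operatorname{int}I$, and $|d_{J+1}|\ge r/5$;*
3. *$s_{J-1}$ and $s_J$ have sign opposite to $y_0$ and modulus at least $|y_0|-10\iota$.*

*Proof.* Use the signed distance from the endpoint of $I$ nearer to $y_0$, positive on the starting side. The starting value is $Y\in[|y_0|-3\iota,|y_0|]$. The slope is $G$ on $(0,\infty)$ and $\pm\sigma$ on $(-3\iota,0)$.

Let $J$ be the first index with $GB_J>Y$. For $j<J$, we have $g_j=G$ and $u_j=Y-GB_j\ge0$. By (18), $A_{J-1}\le6\ell^2$ and $A_J\ge\ell^2/5$. This proves the bounds on $a_J$ and $a_{J+1}$, and gives $Ga_j\le\iota$ for $j\le J+1$.

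A further step with gradient $G$ would cross $0$ and have length at most $Ga_J\le\iota$. Hence
$$u_{J-1}\in[0,\iota],\qquad u_J\in[-\iota,0],\qquad|g_J|\le G.$$
By (18), $GA_{J-1}\ge2(Y-u_{J-1})-\iota$. Therefore $s_{J-1}\le-Y+3\iota$ and $s_J\le-Y+4\iota$. In the original coordinate this is assertion 3.

Also $Y-5\iota\le u_J-s_J\le GA_J$, so
$$-2\iota\le v_{J+1}\le-(Y-5\iota)/(3\ell).$$
Since $\sigma=o(r/\ell)$, it follows that $u_{J+1}\in(-3\iota,0)$. Finally, $|d_{J+1}|\ge Y-6\iota\ge r/5$. ∎

### B.2 Free Epochs

During the construction we will *stop* some of the coordinates $t_i$. The others are *moving*: they have a common value and gradient $-\nu$. We maintain the following conditions at the start of each epoch:

- $|y|\le r$;
- at most $\ell/200$ coordinates are stopped;
- the moving value lies in $[0,\rho/2]$.

The last two conditions are verified in Section B.4. By (18), trials with $a\le3N$ advance the moving value by at most $9\nu N^2=o(\rho)$ in an epoch. All dual coordinates will therefore lie in $[-r,\rho]$, and the derivatives in (6) lie in $[0.99,1.01]$.

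Let $S$ be the total contribution of the moving coordinates to (6). For each of them, (18) gives $d^2/(a\nu)\in[\frac14(a/N)^3,(a/N)^3]$. Hence, for $a\le3N$,
$$S\le(a\varepsilon)^2,\qquad S\ge\tfrac13(a\varepsilon)^2\ \text{ if }a\le N/2,\qquad S\le-\tfrac13(a\varepsilon)^2\ \text{ if }a\ge2N.\tag{19}$$

Call an epoch *free* if $y$ follows the recursion for $\psi$ and every stopped coordinate has zero gradient.

**Lemma B.2** (Lengths of free epochs). *A free epoch ends in a rejection with either $a<m$ or $N/2<a\le3N$. If it starts with $|y_0|\ge r/4$, it ends at trial $J$ or $J+1$ of Lemma B.1.*

*Proof.* The contribution of $y$ to (6) is at least
$$\tfrac12\big(0.99(ag)^2-1.01|ag|d^2\big)\ge-d^4/7\ge-3r^4.$$
By (19), a rejection with $a\le N/2$ requires $a<3r^2/\varepsilon<m$.

Suppose that no trial with $a\le3N$ is rejected. At least $N-1$ consecutive indices have $2N\le a_j\le3N$. By (17), at most $r^2/(2N\gamma)^2\le m$ of them have $u_j\notin I$. Thus four consecutive ones have $u_j\in I$.

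If one of the last three is interior to $I$, its trial has $g=-\sigma$ and $U=0$. Otherwise these three points are the same endpoint of $I$, because their steps have length at most $r/N<3\iota$. Then $s_j=u_j$ at the last two indices, so the last trial has $g=0$ and $U=0$. In either case, (6) and (19) give a trial with
$$\mathcal M\le0.505(a\sigma)^2-(a\varepsilon)^2/3<0,$$
a contradiction.

Now let $|y_0|\ge r/4$. For $j<J$, we have $d_j^2/(a_jG)\le Ga_j^3\le27r\ell=o(1)$. The contributions of $y$ and of the moving coordinates are positive, so these trials are accepted. If trial $J$ is also accepted, then trial $J+1$ has $g=-\sigma$ and $U=0$. Its margin satisfies
$$\mathcal M\le1.2(a\varepsilon)^2-0.24\,a\varepsilon\,(r/5)^2<0,$$
because $a\le3\cdot10^{-9}m$ and $r^2/(125\varepsilon)=8\cdot10^{-9}m$. ∎

Call the two types of epoch *short* and *long*. An epoch that ends at $J$ or $J+1$ as above is a *swing*. It is short and uses at least $\ell/3$ calls. Since S-DI restarts at $s_{J-1}$ or $s_J$, a swing reverses the sign of $y$ and reduces $|y|$ by at most $10\iota$.

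### B.3 Renewing the Oscillation

Run S-DI on (16). At the end of the $i$th long epoch, we modify the term containing $\xi_i$ without affecting any earlier call. The next epoch will be a swing that stops coordinate $i$. All other epochs will be free.

We maintain numbers $r=r_1\ge r_2\ge\cdots$ with $r_{i+1}\ge r_i-10\iota$. In particular, $r_{i+1}\ge r/2$ for $i\le\ell/200$. At the end of the $i$th long epoch, the restart point will have $y$-coordinate $y_0$ with $|y_0|\le r_i$.

*The modification.* Let $\bar t$ be the moving value at this restart point. Let $p_i$ be the moving value at the output of the rejected trial, whose index is $j$. Since $a_j>N/2$, (18) gives
$$\bar t-p_i=\nu(A_{j-1}-B_j)\ge\nu(A_j-3a_j)/2\ge100r.$$
The moving value of successive outputs is nondecreasing, including across restarts. Thus every output so far has $t_i\le p_i$.

For $b\in[\bar t-4r,\bar t]$, put
$$G=\frac\gamma{1+e^b}\in[\gamma/3,\gamma/2],\qquad y^+=r_i-G,\qquad\pi=e^{-b}(\gamma+y^+-y_0)>0.$$
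We have $0<y^++\pi<4r$ throughout this interval. By continuity, we can choose $b=b_i$ so that
$$b+y^++\pi=\bar t.$$
Replace the $i$th summand of (16) by
$$\nu[e^{p_i}-\xi_i]_++\begin{cases}0,&\xi_i\le e^{b}\xi,\\+\infty,&\text{otherwise}.\end{cases}\tag{20}$$
In dual coordinates the constraint is $t_i-y\le b$. All previous outputs, including rejected ones, satisfy it because $p_i+r<b$. At these outputs the objective changes by one common constant, and the subgradients already used remain valid. By uniqueness of the proximal step, all previous outputs and margins are unchanged.

*The next epoch.* Its first output has $(y,t_i)=(y^+,b+y^+)$. Indeed, the corresponding residual is
$$(y_0-y^+,\ \bar t-b-y^+)=(\gamma,0)+\pi(-e^b,1).$$
This is a subgradient, since the constraint is active, $y^+>0$ and $t_i>p_i$. The state of $y$ now equals the state after one step of the scalar recursion from $r_i$ with slope $G$.

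We claim that, for trials $2,\dots,J+1$ of that recursion, $y$ continues to follow it and coordinate $i$ has gradient $[g]_+$, where $g$ is the scalar gradient. By Lemma B.1, $g=G$ before trial $J$, and $g=-\sigma$ at trial $J+1$.

- While $g\ge0$, the two coordinates have equal increments and the constraint stays active. The residual is
$$(g,g)=((1+e^b)g,0)+g(-e^b,1),$$
and $(1+e^b)g\in\partial V(e^y)$.
- Once $g<0$, the residual is $(g,0)$ with $g\in\partial V(e^y)$. The difference $t_i-y$ decreases, so the constraint holds.

At all these main and auxiliary points, $b-2\iota\le t_i-y\le b$. Hence $t_i>p_i$, and the hinge in (20) has zero slope. This proves the claim.

The contribution of coordinate $i$ to (6) is nonnegative, and it vanishes at trial $J+1$, where also $U=0$. The last paragraph of the proof of Lemma B.2 therefore applies, and this epoch is a swing. Denote the $y$-coordinate of its restart point by $-r_{i+1}$. Lemma B.1 and (17) give
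$$r_i-10\iota\le r_{i+1}\le r_i,\qquad p_i<t_i\le b_i-r_{i+1}.\tag{21}$$

*Later epochs.* By (17), all later outputs have $|y|\le r_{i+1}$. This holds in free epochs, and also in later renewal epochs because the numbers $r_i$ are nonincreasing. By (21), keeping $t_i$ fixed is then feasible, with zero multiplier and zero gradient. Thus coordinate $i$ stays stopped, and the induction continues.

### B.4 Counting the Calls

After each renewal, $|y|\ge r/2$. The following epochs are swings as long as they start with $|y|\ge r/4$. There are at least $r/(40\iota)=\ell/120$ of them, and they use at least $\ell^2/360$ calls. The number of long epochs that begin within $T$ calls is therefore at most
$$1+360T/\ell^2\le\ell/200.$$
A call in a short epoch advances the moving value by at most $m\nu$. A long epoch advances it by at most $9\nu N^2$. The total advance is at most
$$m\nu T+9\nu N^2\ell/200<\rho/2.$$
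These estimates apply to every initial part of the run, so the conditions of Section B.2 hold by induction over the epochs.

Let $F$ be the final objective. It is polyhedral, convex and nonnegative. It vanishes at the point $x^*$ with $\xi=1$, with $\xi_i=e^{p_i}$ for the modified coordinates, and with $\xi_i=e^\rho$ for the others. Hence $x^*\in[1,1.01]^n$ and $D_0\le m\rho^2e^\rho/2\le1$.

At every output of the first $T$ calls, at least $0.99m$ unmodified coordinates satisfy $t_i\le\rho/2$. Consequently,
$$\phi(\widehat x_T)\ge0.99\,m\nu\,(e^\rho-e^{\rho/2})\ge m^{-4}/3.$$
Since $m=\Theta(T^{1/3})$, the theorem follows. ∎

## References

[1] K. Chen. Dual-inertial Bregman methods with energy-based safeguarding. arXiv:2610.20420 (2026).

[2] H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42(2), 330–348 (2017).

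[3] H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28(1), 333–354 (2018).

[4] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194, 41–83 (2022).

[5] J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476 (2026).

[6] F. Hanzely, P. Richtárik, L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.* 79(2), 405–440 (2021).

[7] Y. Yamashita, S. Takahashi, A. Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773 (2026).

[8] D. Scieur. ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. arXiv:2609.38741 (2026).

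[9] Z. Xu, L. Chen. Adaptive accelerated mirror descent in primal and dual spaces. arXiv:2606.02787 (2026).

[10] Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152, 381–404 (2015).

[11] B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15, 715–732 (2015).

[12] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.* 24 (2023).

[13] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
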